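\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\title{Optimization without $L_\infty$-recovery: The Exact Value of a\\ Linear Query Budget for Gaussian Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

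\begin{document}
\maketitle

\begin{abstract}
One way to maximize an unknown function is to recover it in $L_\infty$-error and then maximize the estimate. For a Gaussian random field in dimension $d$, learning even the quadratic part takes order $d^2$ queries, whereas budgets for black-box functions are often proportional to $d$. This paper determines exactly what such a budget can achieve. For every covariance $\kappa(x^\top y)$ on the unit ball with nonnegative, summable Taylor coefficients, the best value reachable with $Td$ adaptive noiseless evaluations is $(V(T)+o(1))\sqrt d$, where $V(T)$ is given by an explicit one-dimensional variational problem with a delay. A cyclic coordinate method attains this value to any accuracy. No algorithm exceeds it, even with unlimited computation and arbitrary linear measurements. As a special case, we obtain the sharp constant in the number of linear measurements needed to nearly maximize a random quadratic form: it is half of what the Lanczos method uses.
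\end{abstract}

\section{Introduction}\label{sec:intro}

A learned model is often used to choose an action, and then its error matters exactly where the optimizer looks. This is a main motivation for $L_\infty$-recovery: if $\|f-g\|_\infty\le\epsilon/2$, then a maximizer of $g$ is $\epsilon$-optimal for $f$. Dong and Ma~\cite{DM23} showed that $L_\infty$-recovery needs only polynomially many samples when $f$ is a Gaussian random field with a decaying spectrum, and they pointed to best-arm identification as an application.

However, recovery pays for the whole function. The degree-$k$ part of $f$ has order $d^k$ coefficients, while a common rule of thumb for expensive black boxes is to spend $10d$ evaluations~\cite{LSW09}. This paper studies the decision problem at that scale. \emph{What is the largest value of $f$ that one can find with $Td$ adaptive queries, and which algorithm finds it?} The answer is defined by a Bayesian dynamic program with a growing horizon and a growing state space, which is generally considered intractable~\cite{Fra18}.

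For a linear field $f(x)=\theta^\top x$ with $\theta\sim\calN(0,I)$, the question is easy. Each query reveals one coordinate of $\theta$, and the best value on the unit ball is about $\sqrt{\min\{T,1\}\,d}$. For a nonlinear field, the gradient changes as the algorithm moves. Moving exposes new gradient to exploit, but it also makes the earlier measurements stale.

Our main result solves this trade-off as $d\to\infty$ (Theorem~\ref{thm:main}). Let $f$ have covariance $\kappa(x^\top y)$ on the unit ball. Then the optimal expected value is $(V(T)+o(1))\sqrt d$, where
\begin{align}\label{eq:intro}
V(T)=\sup_{Q}\int_0^T\sqrt{Q'(t)\,\big[\kappa'(Q(t))-\kappa'(Q(t-1))\big]}\dd t .
\end{align}
The supremum is over nondecreasing Lipschitz $Q:[0,T]\to[0,1]$, and the delayed term is omitted for $t<1$. The formula also describes an optimal algorithm (Alg.~\ref{alg:main}). It visits the coordinates cyclically and moves along the change in their partial derivatives since the last visit. Here $Q(t)$ is the squared norm of the iterate after $td$ queries, and the bracket is the variance of that change.

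The formula has several explicit consequences. For $1\ll n\le d$, the optimal value of $n$ queries is $(1+o(1))\sqrt{n(\kappa(1)-\kappa(0))}$ for every nonconstant kernel. In particular, $d$ queries find a point where a random degree-$k$ spherical harmonic is about $\sqrt d$ times its $L_2$-norm, although for $k\geq2$ they reveal a vanishing fraction of the function. As $T\to\infty$, we find the optimal convergence rate with its sharp constant, both when it is exponential and when it is of order $1/T$ (Theorem~\ref{thm:rates}).

The main technical contribution is the matching lower bound (Theorem~\ref{thm:lb}), which makes no assumption on the form of the algorithm. We attach \emph{virtual iterates} to an arbitrary algorithm, namely the posterior means of its final output. We show that its value is bounded by what it learns about the gradients at these points. A singular value argument then shows that no choice of measurements learns more about them than the most recent sweep through the coordinates.

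The exact formula has two restrictions compared with the sampling model of~\cite{DM23}. Our algorithm needs the noise level to tend to zero, though at any rate. It also queries points inside the ball, unless the kernel is homogeneous. The lower bound has neither restriction.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} states the results and analyzes the algorithm. Section~\ref{sec:lb} proves the lower bound.

\paragraph{Additional notations.} We write $B^d$ for the closed unit ball and $e_1,\dots,e_d$ for the standard basis. For an operator $A$, we write $A^*$, $\|A\|_\op$ and $\|A\|_F$ for its adjoint, operator norm and Hilbert--Schmidt norm. Constants $c,C>0$ do not depend on $d$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability as $d\to\infty$, with the other parameters fixed.

\section{Related Works}\label{sec:related}

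Besides~\cite{DM23}, high-dimensional $L_\infty$-recovery is studied in~\cite{CLW23} for reproducing kernel Hilbert spaces. To our knowledge, the limiting optimal value of $Td$ adaptive evaluations was not known for any nonlinear field in our class, including random quadratic forms.

\paragraph{Gaussian process bandits.} Regret bounds such as~\cite{SKKS10,GAOS10,Bul11,Sca18} mainly concern the rate in the number of queries at a fixed dimension. In high dimension, methods based on line searches~\cite{KMH19} or local gradients~\cite{WKGG23} perform well empirically. Benning and D\"oring~\cite{BD24} prove that gradient span algorithms have deterministic limiting trajectories on isotropic fields. These works analyze particular methods, whereas we optimize over all algorithms.

\paragraph{Spin glass optimization.} On the sphere, $f$ is a mixed spherical spin glass. Optimization by orthogonal increments is due to Subag~\cite{Sub21}, and incremental message passing to~\cite{Mon19,AMS21}. Alg.~\ref{alg:main} is a block-sequential version of the latter, and we analyze it by Gaussian conditioning as in~\cite{Bol14}. Sequential updates for message passing appear in other settings in~\cite{MKTZ15,CO21}. Huang and Sellke~\cite{HS21} prove for even models that Lipschitz algorithms cannot exceed a threshold $\ALG$, which is the limit of $V(T)$ in Theorem~\ref{thm:rates}. Their result does not say how many queries a given value costs. For estimation problems, \cite{CMW20} finds the optimal error at each iteration count within a class of first-order methods.

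\paragraph{Query lower bounds.} Lower bounds for eigenvectors and regression are known for matrix--vector products~\cite{SAR18,BHSW20}. For general linear measurements, \cite{KW23} bounds the number of adaptive rounds in matrix recovery. Recent work treats exact function values in convex optimization~\cite{ZZQL26,DDL26}. These results concern orders of magnitude. Our proof uses the decomposition of a measure by a weak Gaussian observation, due to Eldan~\cite{Eld20}, in the information-theoretic form of~\cite{AM22}.

\section{Preliminaries on Gaussian Random Fields}\label{sec:prelim}

Fix $\kappa(t)=\sum_{k\ge0}\gamma_k^2t^k$ with $\kappa(1)<\infty$. These are exactly the continuous functions that define a covariance on spheres of every dimension~\cite{Sch42}. Let $f$ be the centered Gaussian field on $B^d$ with $\E f(x)f(y)=\kappa(x^\top y)$.

Let $\calH$ be a Hilbert space that contains $\bigoplus_k(\R^d)^{\otimes k}$ and infinitely many spare coordinates. Let $G$ be the centered Gaussian process on $\calH$ with $\E G(w)G(w')=\dotp{w}{w'}$. Then $f(x)=G(\Phi(x))$ for the feature map $\Phi(x)=(\gamma_kx^{\otimes k})_{k\ge0}$. The derivative $J(x):\R^d\to\calH$ of $\Phi$ satisfies
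\begin{align}\label{eq:J}
J(x)^*\Phi(y)=\kappa'(x^\top y)\,y,\qquad
J(x)^*J(y)=\kappa'(x^\top y)\,I+\kappa''(x^\top y)\,yx^\top .
\end{align}

\paragraph{Queries.} A \emph{value query} at $x\in B^d$ returns $f(x)$ plus independent $\calN(0,\sigma^2)$ noise. A \emph{linear query} at $w\in\calH$ returns $G(w)$. Directional derivatives are linear queries. So are value queries, with a spare coordinate as the noise. An algorithm may be randomized, and it ends by returning a point $X\in B^d$.

We also allow parallel queries. For rational $\beta>0$, an algorithm works in \emph{$\beta$-batches} if it receives the answers only after queries number $\lceil\beta d\rceil,\lceil2\beta d\rceil,\dots$ and at the end. The case $\beta=0$ means that every answer is received immediately.

\paragraph{Two standard facts.} By Gram--Schmidt, we may assume that the queries $w_1,w_2,\dots$ are orthonormal. A redundant query is replaced by a dummy query orthogonal to the earlier ones. Induction on the number of queries gives the first fact.

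\begin{fact}\label{fact:cond}
The answers $g_t=G(w_t)$ are i.i.d.\ $\calN(0,1)$. Given $g_1,\dots,g_n$, the restriction of $G$ to $\{w_1,\dots,w_n\}^\perp$ has its prior law. Hence, for any $w$ determined by these answers,
\[
G(w)=\sum_{t\le n}g_t\dotp{w_t}{w}+\|w\|\,O_P(1),\qquad |G(w)|\le\|w\|\,\chi_{n+1},
\]
where $\chi_{n+1}^2$ is chi-squared with $n+1$ degrees of freedom.
\end{fact}

The last bound is Cauchy--Schwarz, after making $w$ the next query.

\begin{fact}[\cite{PP09,Eld20,AM22}]\label{fact:pin}
Let $X$ be a random point of $B^d$, and let $Y=\sqrt\lambda X+N$ with an independent $N\sim\calN(0,I)$. Then $I(X;Y)\le\lambda/2$ and $\frac{\mathrm d}{\mathrm d\lambda}\E\operatorname{tr}\Cov(X\mid Y)=-\E\|\Cov(X\mid Y)\|_F^2$. In particular, $\int_0^\infty\E\|\Cov(X\mid Y)\|_F^2\dd\lambda\le1$.
\end{fact}

\section{Main Results}\label{sec:main}

Let $[t]_\beta=\beta\lfloor t/\beta\rfloor$ for $\beta>0$, and $[t]_0=t$. A \emph{schedule} is a nondecreasing Lipschitz function $Q:[0,T]\to[0,1]$. Put $u_Q(t)=\kappa'(Q([t]_\beta))$ for $t\ge0$ and $u_Q(t)=0$ for $t<0$. Define
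\begin{align}\label{eq:V}
\val(Q)=\int_0^T\sqrt{Q'(t)\,[u_Q(t)-u_Q(t-1)]}\dd t,\qquad V_\beta(T)=\sup_Q\val(Q),
\end{align}
where the integrand is zero when $Q'(t)=0$. Then $V_0$ is the function $V$ in Eq.~\eqref{eq:intro}. Replacing $Q$ by $\min\{Q,1-\eta\}$ and letting $\eta\to0$ shows that schedules with $Q(T)<1$ suffice.

\begin{theorem}\label{thm:main}
Fix $\kappa$, $T>0$ and a rational $\beta\ge0$, and suppose that the noise level $\sigma\ge 0$ tends to zero as $d\to\infty$. Then
\[
\lim_{d\to\infty}\ \sup\ \frac{\E f(X)}{\sqrt d}=V_\beta(T),
\]
where the supremum is over all algorithms that make at most $\lceil Td\rceil$ value queries in $\beta$-batches. The limit is the same for exact linear queries. For every $\epsilon>0$, there are parameters independent of $d$ for which Alg.~\ref{alg:main} returns a unit vector with $f(X)\ge(V_\beta(T)-\epsilon)\sqrt d$ with probability $1-o(1)$.
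\end{theorem}

To state the algorithm, fix an integer $L\ge2$ such that $\beta L$ is an integer, and put
\[
t_i=\lceil id/L\rceil,\qquad \tau(i)=L\,[(i-1)/L]_\beta .
\]
Round $i$ consists of queries $t_{i-1}+1,\dots,t_i$. The answers of rounds $1,\dots,\tau(i)$ are available when it starts, and $\tau(i)=i-1$ if $\beta=0$. For $i\le L$, let the block $E_i$ be the span of $\{e_t:t_{i-1}<t<t_i\}$, and let $E_{i+L}=E_i$ for all $i\geq1$. The vectors $e_{t_1}$ and $e_d$ lie in no block. Given a schedule, put
\[
q_i=Q(i/L),\qquad u_i=\kappa'(q_{\tau(i)})\ \ (i\ge1),\qquad u_i=0\ \ (i\le0),\qquad v_i=u_i-u_{i-L}.
\]

\begin{algorithm}[ht]
\caption{Cyclic Ascent on Gradient Increments}\label{alg:main}
\textbf{Parameters:} a schedule $Q$ with $Q(T)<1$, and the number of blocks $L$.
\begin{algorithmic}[1]
\State Set $K\gets\lfloor TL\rfloor$, $h\gets\sqrt\sigma+1/d$, $m_0\gets\sqrt{q_0}\,e_d$, and $p_i\gets0$ for $i\le0$.
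\For{$i=1,\dots,K$}
\State Query $m_{\tau(i)}$ and $m_{\tau(i)}+he_t$ for all $e_t\in E_i$. Let $p_i\in E_i$ be the vector of difference quotients.
\State Set $y_i\gets p_i-p_{i-L}$ if $v_i>0$. Otherwise let $y_i$ be an independent standard Gaussian vector in $E_i$.
\State Let $\zeta_i$ be the component of $y_i$ orthogonal to the earlier directions $\zeta_{i-L},\zeta_{i-2L},\dots$ in this block.
\State Set $m_i\gets m_{i-1}+\sqrt{q_i-q_{i-1}}\,\zeta_i/\|\zeta_i\|$.
\EndFor
\State \textbf{Return} $X=m_K+\sqrt{1-q_K}\,e_{t_1}$.
\end{algorithmic}
\end{algorithm}

Apart from the queries, the algorithm uses $O(d)$ arithmetic operations, and it never forms a kernel matrix.

\paragraph{The first sweep.} Cauchy--Schwarz gives $\val(Q)^2\le T\int_0^TQ'\kappa'(Q)\le T(\kappa(1)-\kappa(0))$. When $\beta=0$ and $T\le1$, equality is approached by letting $\kappa(Q(t))$ grow linearly from $\kappa(\eta)$ to $\kappa(1-\eta)$. Hence
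\begin{align}\label{eq:first}
V(T)=\sqrt{T(\kappa(1)-\kappa(0))}\qquad\text{for }T\le1 .
\end{align}
The claim for $1\ll n\le d$ in the introduction follows by running the algorithm on $n$ coordinates, and by Fact~\ref{fact:cond} with $w=\Phi(X)-\Phi(0)$.

In comparison, a nonadaptive algorithm, such as sampling uniformly and maximizing an estimate of $f$, has $\beta\ge T$. Eq.~\eqref{eq:V} then gives $V_\beta(T)^2=\min\{T,1\}\sup_q(1-q)\kappa'(q)$, which does not grow after $T=1$.

\paragraph{Many sweeps.} Let $q_*=\sup\{q\in[0,1]:q\kappa''(q)\le\kappa'(q)\}$, and let
\[
\ALG=\sqrt{q_*\kappa'(q_*)}+\int_{q_*}^1\sqrt{\kappa''(q)}\dd q
\]
be the algorithmic threshold of~\cite{Sub21,HS21}.

\begin{theorem}\label{thm:rates}
Suppose that $\kappa$ is not affine and has radius of convergence greater than $1$. As $T\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] If $\kappa''(1)<\kappa'(1)$, then $\ALG-V(T)=e^{-(\rho+o(1))T}$, where $\rho>0$ solves $\kappa'(1)\rho=\kappa''(1)(e^\rho-1)$.
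\item[(b)] If $\kappa(t)=t^2$, then $V(T)=\sqrt2\,\big(1-\frac{\pi^2+o(1)}{8T^2}\big)$.
\item[(c)] If $\kappa''(1)>\kappa'(1)$, then
\[
\ALG-V(T)=\frac{1+o(1)}{8T}\Big(\int_{q_*}^1\kappa'''(q)^{1/2}\kappa''(q)^{-1/4}\dd q\Big)^2 .
\]
\end{enumerate}
\end{theorem}

In case (a), $\ALG=\sqrt{\kappa'(1)}$, and the Sudakov--Fernique inequality bounds the expected maximum of $f$ on the sphere by $\sqrt{\kappa'(1)d}$. So $\rho$ is the exact exponent of the optimal simple regret. The proof is in Appendix~\ref{app:rates}.

\subsection{Instantiations of Theorem~\ref{thm:main}}

The first example is the random spherical harmonic studied in~\cite{DM23}. It has $N_{k,d}=\Theta(d^k)$ independent coefficients. After $n$ queries, every estimate of it has expected squared $L_2$-error at least a fraction $1-n/N_{k,d}$ of its variance.

\begin{corollary}[Spherical harmonics]\label{cor:sh}
Fix $k\ge1$, and let $f$ be an isotropic Gaussian spherical harmonic of degree $k$ with $\E f(x)^2=1$. Then Theorem~\ref{thm:main} holds with $\kappa(t)=t^k$ and with all queries on the sphere. Here $V(T)=\sqrt T$ for $T\le1$, and for $k\ge3$ and $T\to\infty$,
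\[
V(T)=2\sqrt{\tfrac{k-1}{k}}\,\Big(1-\frac{k-2+o(1)}{kT}\Big).
\]
\end{corollary}

\begin{corollary}[Eigenvectors]\label{cor:eig}
Let $A$ be drawn from the Gaussian orthogonal ensemble. Consider finding a unit vector with $x^\top Ax\ge(1-\epsilon)\lambda_{\max}(A)$, as $d\to\infty$ and then $\epsilon\to0$. The optimal number of adaptive linear measurements of $A$ is $(1+o(1))\pi d/\sqrt{8\epsilon}$, and measurements of the form $x^\top Ax$ suffice. With batches of $d$ measurements, such as matrix--vector products, the optimal number is twice as large.
\end{corollary}

The factor two resembles the classical comparison between Gauss--Seidel and Jacobi iterations~\cite{You54}. Here both sides are optimal over all algorithms.

\begin{corollary}[RBF kernel]\label{cor:rbf}
Let $f$ have covariance $e^{-\|x-y\|^2/2}$ on the ball of a fixed radius $R$. Then Theorem~\ref{thm:main} holds on this ball with $\kappa(t)=e^{R^2(t-1)}$. For $R>1$ and $T\to\infty$,
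\[
V(T)=2-e^{(1-R^2)/2}-\frac{2\big(1-e^{(1-R^2)/4}\big)^2+o(1)}{T}.
\]
\end{corollary}

The three corollaries are proved in Appendix~\ref{app:cor}.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:alg}
Alg.~\ref{alg:main} satisfies $f(X)/\sqrt d=\sum_{i=1}^K\sqrt{(q_i-q_{i-1})v_i/L}+o_P(1)$.
\end{lemma}

\begin{proof}
Assume that $p_i$ is exactly the projection of $\nabla f(m_{\tau(i)})$ onto $E_i$. Appendix~\ref{app:fd} shows that the finite differences and the noise change $f(X)$ by $o_P(\sqrt d)$.

The directions $\zeta_i$ are mutually orthogonal, so $m_a^\top m_b=q_{\min\{a,b\}}$ and $m_a^\top X=q_a$. Let $W_i=E_i\cap\{\zeta_1,\dots,\zeta_{i-1}\}^\perp$, which has dimension $d/L+O(1)$. Let $D_i=J(m_{\tau(i)})-J(m_{\tau(i-L)})$, without the second term if $i\le L$. Both $W_i$ and $D_i$ are determined by $\zeta_1,\dots,\zeta_{i-1}$. If $v_i>0$, then $z^\top\zeta_i=G(D_iz)$ for $z\in W_i$.

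We claim that for $l\le i$, $z\in W_i$ and $z'\in W_l$,
\begin{align}\label{eq:orth}
\dotp{D_iz}{D_lz'}=v_i\,z^\top z'\cdot\mathbb{I}[l=i].
\end{align}
The vector $z$ is orthogonal to $m_0,\dots,m_{i-1}$. So Eq.~\eqref{eq:J} gives $\dotp{J(m_a)z}{J(m_b)z'}=\kappa'(q_{\min\{a,b\}})z^\top z'$ for $a,b<i$. This proves the case $l=i$. If $l\not\equiv i\pmod L$, then $z^\top z'=0$. In the remaining case $l\le i-L$, so every index $b$ in $D_l$ is at most $\tau(i-L)$ and the two terms of $D_i$ cancel.

By Eq.~\eqref{eq:orth} and Fact~\ref{fact:cond}, when $v_i>0$ the conditional law of $\zeta_i$ is centered Gaussian on $W_i$ with covariance $v_iI$. Hence $\|\zeta_i\|=(1+o_P(1))\sqrt{v_id/L}$. Eq.~\eqref{eq:J} also gives $D_i^*\Phi(X)=v_iX$. Applying Fact~\ref{fact:cond} to the queries $D_iz/\sqrt{v_i}$, with $z$ in an orthonormal basis of $W_i$, we get
\[
f(X)=\sum_{i:\,v_i>0}\zeta_i^\top X+O_P(1)=\sum_{i:\,v_i>0}\sqrt{q_i-q_{i-1}}\,\|\zeta_i\|+O_P(1).\qedhere
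\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a schedule with $Q(T)<1$. On the interval $I_i=[(i-1)/L,i/L)$ we have $u_Q(t)-u_Q(t-1)=v_i+O(1/L)$. Moreover, $\int_{I_i}\sqrt{Q'}\le\sqrt{(q_i-q_{i-1})/L}$. So the sum in Lemma~\ref{lem:alg} is at least $\val(Q)-O(L^{-1/2})$, which proves the guarantee for Alg.~\ref{alg:main}. Theorem~\ref{thm:lb} below gives the converse in probability. Both bounds pass to expectations, because $|f(X)|/\sqrt d$ is uniformly integrable by Fact~\ref{fact:cond}.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Fix $\kappa$, $T>0$, a rational $\beta\ge0$ and $\epsilon>0$. Every sequence of algorithms that make at most $\lceil Td\rceil$ linear queries in $\beta$-batches satisfies $\Pr\big(f(X)\ge(V_\beta(T)+\epsilon)\sqrt d\big)\to0$.
\end{theorem}

\paragraph{Reductions.} By Fact~\ref{fact:cond}, the terms of degree greater than $k$ contribute at most $(\sum_{l>k}\gamma_l^2)^{1/2}\chi_{\lceil Td\rceil+1}$ to $f(X)$. Deleting them from $\kappa$ does not increase $V_\beta$. So we may assume that $\kappa$ is a polynomial. Then $\|J(x)\|_\op\le C$ and $\|J(x)-J(y)\|_\op\le C\|x-y\|$ on $B^d$. In this section $C$ depends only on $\kappa$. We also fix the internal randomness of the algorithm.

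Take $L,t_i,\tau(i)$ as in Section~\ref{sec:main}, and now let $K=\lceil TL\rceil$. Add dummy queries so that there are exactly $t_K$ orthonormal queries. Let $\calF_i$ be generated by the first $t_i$ answers, and let $P_i$ be the projection onto the span of the first $t_i$ queries. Put
\[
\Pi_i=P_i-P_{i-1},\qquad \Gamma_i=\sum_{t_{i-1}<t\le t_i}g_tw_t,\qquad\text{so that}\quad\|\Gamma_i\|=(1+o_P(1))\sqrt{d/L}.
\]
The rounds are only a device of the proof. When $\beta=0$, the algorithm may adapt within a round.

\paragraph{Virtual iterates.} Let $Y=\sqrt\lambda X+N$ be a weak observation of the algorithm's output, and let $\calG_i$ be generated by $\calF_i$ and $Y$. Applying Fact~\ref{fact:pin} conditionally on each $\calF_i$, we can choose $\lambda\le\sqrt{\ln d}$ such that
\begin{align}\label{eq:pin}
\sum_{i=0}^K\E\|\Cov(X\mid\calG_i)\|_F^2\le\frac{K+1}{\sqrt{\ln d}}=o(1).
\end{align}
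Define $m_i=\E[X\mid\calG_i]$, $q_i=\max_{l\le i}\|m_l\|^2$ and $J_i=J(m_i)$. Note that $m_K=X$. The next lemma says that these points move by nearly orthogonal increments, and that past queries say almost nothing about later changes of the gradient.

\begin{lemma}\label{lem:virtual}
For $0\le i\le j\le K$, the following hold.
\begin{enumerate}
\item[(a)] $\|m_j-m_i\|^2=q_j-q_i+o_P(1)$.
\item[(b)] $\dotp{v}{\Phi(X)-\Phi(m_i)}=o_P(1)$ for every $\calG_i$-measurable unit vector $v$.
\item[(c)] $\|P(J_j-J_i)\|_F=o_P(\sqrt d)$ for every $\calG_i$-measurable orthogonal projection $P$ of rank $O(d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A prime denotes a conditionally independent copy given $\calG_i$. The increment $m_j-m_i$ has conditional mean zero and conditional covariance $\Sigma\preceq\Cov(X\mid\calG_i)$. Hence
\[
\E\dotp{m_j-m_i}{m_i}^2\le\E\|\Sigma\|_F,\qquad\E\dotp{m_j-m_i}{m_j'-m_i}^2=\E\|\Sigma\|_F^2 .
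\]
By Eq.~\eqref{eq:pin}, it follows that
\begin{align}\label{eq:overlap}
m_j^\top m_i=\|m_i\|^2+o_P(1),\qquad m_j^\top m_j'=\|m_i\|^2+o_P(1).
\end{align}
Thus $\|m_j-m_i\|^2=\|m_j\|^2-\|m_i\|^2+o_P(1)$. This gives $q_j=\|m_j\|^2+o_P(1)$, and then (a).

Let $D$ be a random operator of finite rank, and let $P$ be a $\calG_i$-measurable projection of rank at most $r$. Since $\|\E[DD^*\mid\calG_i]\|_F^2=\E[\|D^*D'\|_F^2\mid\calG_i]$, Cauchy--Schwarz gives
\begin{align}\label{eq:replica}
\E\|PD\|_F^2=\E\operatorname{tr}\big(P\,\E[DD^*\mid\calG_i]\big)\le\sqrt{r\,\E\|D^*D'\|_F^2}.
\end{align}
For a polynomial $\psi$, let
\[
\delta_\psi=\psi(m_j^\top m_j')-\psi(m_j^\top m_i)-\psi(m_i^\top m_j')+\psi(\|m_i\|^2).
\]
This variable is bounded, so Eq.~\eqref{eq:overlap} gives $\E\delta_\psi^2=o(1)$. For (b), take $j=K$, $D=\Phi(X)-\Phi(m_i)$ and $r=1$. Then $D^*D'=\delta_\kappa$. For (c), take $D=J_j-J_i$. By Eq.~\eqref{eq:J}, $\|D^*D'\|_F\le\sqrt d\,|\delta_{\kappa'}|+C$, so the right side of Eq.~\eqref{eq:replica} is $o(d)$.
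\end{proof}

Define $c_i=\|\Pi_iJ_i\|_F^2/d$. It measures how much round $i$ reveals about the gradient at $m_i$. We first bound the value of the algorithm by these numbers.

\begin{lemma}\label{lem:value}
We have $f(X)/\sqrt d\le\sum_{i=1}^K\sqrt{c_i(q_i-q_{i-1})}+CL^{-1/2}+o_P(1)$.
\end{lemma}

\begin{proof}
Fact~\ref{fact:cond} and Lemma~\ref{lem:virtual}(b) give $f(X)=\sum_i\dotp{\Gamma_i}{\Phi(m_i)}+o_P(\sqrt d)$. Write $s_i=\|m_i-m_{i-1}\|$. Taylor's formula for $\Phi$ gives
\begin{align}\label{eq:taylor}
\dotp{\Gamma_i}{\Phi(m_i)}\le\dotp{\Gamma_i}{\Phi(m_{i-1})}+\|J_{i-1}^*\Gamma_i\|\,s_i+C\|\Gamma_i\|\,s_i^2 .
\end{align}
We claim that with probability $1-o(1)$,
\begin{align}\label{eq:typical}
|\dotp{\Gamma_i}{\Phi(m_{i-1})}|\le d^{1/4},\qquad\|J_{i-1}^*\Gamma_i\|^2\le\|\Pi_iJ_{i-1}\|_F^2+d^{3/4}.
\end{align}

Consider the law $\Pr_0$ under which $Y$ has the same marginal but is independent of $G$. We keep $m_{i-1}$ as the same $B^d$-valued function of $Y$ and the first $t_{i-1}$ answers. Under $\Pr_0$, the variable $\dotp{\Gamma_i}{\Phi(m_{i-1})}$ is a sum of martingale differences. Its second moment is $\E_0\|\Pi_i\Phi(m_{i-1})\|^2\le\kappa(1)$.

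Next define $Z_0,Z_1\in\R^d$ by $z^\top Z_a=G((I-P_{i-1+a})J_{i-1}z)$. Then $S=J_{i-1}^*\Gamma_i$ equals $Z_0-Z_1$, and
\[
\|S\|^2=\|Z_0\|^2-\|Z_1\|^2-2S^\top Z_1 .
\]
Under $\Pr_0$ and given $\calG_{i-1+a}$, the vector $Z_a$ is centered Gaussian with covariance $J_{i-1}^*(I-P_{i-1+a})J_{i-1}\preceq CI$. So $\|Z_a\|^2$ is within $O(\sqrt d)$ of the trace of this covariance in $L_1$. The two traces differ by $\|\Pi_iJ_{i-1}\|_F^2$. Since $S$ is $\calG_i$-measurable, $\E_0|S^\top Z_1|\le C\,\E_0\|S\|=O(\sqrt d)$. By Markov's inequality, the event $\mathcal B$ that Eq.~\eqref{eq:typical} fails has $\Pr_0(\mathcal B)=O(d^{-1/4})$.

The event $\mathcal B$ depends only on the answers and on $Y$. The KL divergence of their true joint law from $\Pr_0$ is $I(X;Y)\le\lambda/2$. Data processing now proves the claim:
\[
\Pr(\mathcal B)\le\frac{\lambda/2+\ln2}{\ln(1/\Pr_0(\mathcal B))}=o(1).
\]

Finally, $\Pi_i$ has rank $d/L+O(1)$, so $\|\Pi_iJ_{i-1}\|_F\le\sqrt{c_id}+C\sqrt{d/L}\,s_i$. The right side of Eq.~\eqref{eq:taylor} is therefore at most $\sqrt d\,(\sqrt{c_i}\,s_i+CL^{-1/2}s_i^2+o_P(1))$. Summing over $i$ and using Lemma~\ref{lem:virtual}(a) completes the proof.
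\end{proof}

The next lemma is the source of the delay in Eq.~\eqref{eq:V}. Its right side involves only the last $L$ rounds, that is, the last $d$ queries.

\begin{lemma}\label{lem:sweep}
For every $1\le j\le K$,
\[
\sum_{i=1}^jc_i\le\frac1L\sum_{i=(j-L)_++1}^j\kappa'(q_{\tau(i)})+\frac{\kappa'(1)}L+o_P(1).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:virtual}(c), we may replace $J_i$ by $J_j$ in each $c_i$ with $i\le j$. So the left side equals $\|P_jJ_j\|_F^2/d+o_P(1)$. The operator $P_jJ_j$ has $d$ singular values. All are at most $C$, and at most $t_j$ are nonzero.

Let $\bar\tau(i)=i$ if $\beta=0$, and $\bar\tau(i)=\tau(i)$ otherwise. In both cases $P_i$ is $\calF_{\bar\tau(i)}$-measurable. For $1\le i\le j$, write
\[
P_jJ_j=P_iJ_{\bar\tau(i)}+(P_j-P_i)J_j+P_i(J_j-J_{\bar\tau(i)}).
\]
By Eq.~\eqref{eq:J}, the first term has at most one singular value above $\sqrt{\kappa'(q_{\bar\tau(i)})}$. The second term has rank at most $(j-i)d/L+1$. By Lemma~\ref{lem:virtual}(c), the third term has $o_P(d)$ singular values above any fixed $\eta>0$. Weyl's inequality shows that all but $(j-i)d/L+o_P(d)$ singular values of $P_jJ_j$ are at most $\sqrt{\kappa'(q_{\bar\tau(i)})}+\eta$.

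Sort the singular values in decreasing order, and split them into groups $r=0,\dots,L-1$ of size $d/L+O(1)$. For $r<j$, apply the last bound with $i=j-r$ to group $r$. The other groups are zero apart from $O(1)$ entries. Since $\eta$ is arbitrary,
\[
\frac{\|P_jJ_j\|_F^2}d\le\frac1L\sum_{i=(j-L)_++1}^j\kappa'(q_{\bar\tau(i)})+o_P(1).
\]
Replacing $\bar\tau$ by $\tau$ costs at most $\kappa'(1)/L$, by telescoping.
\end{proof}

An algorithm need not attain equality in Lemma~\ref{lem:sweep}. The last lemma says that it gains nothing by falling behind. It is deterministic and is proved in Appendix~\ref{app:schedule}.

\begin{lemma}\label{lem:schedule}
Let $0\le q_0\le\dots\le q_K\le1$ and $c_1,\dots,c_K,\delta\ge0$. Suppose that
\[
\sum_{i=1}^jc_i\le\delta+\frac1L\sum_{i=(j-L)_++1}^j\kappa'(q_{\tau(i)})\qquad\text{for all }j\le K.
\]
Then $\sum_{i=1}^K\sqrt{c_i(q_i-q_{i-1})}\le V_\beta(K/L)+\sqrt\delta$.
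\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Lemmas~\ref{lem:value}--\ref{lem:schedule} give $f(X)/\sqrt d\le V_\beta(K/L)+CL^{-1/2}+o_P(1)$. Cauchy--Schwarz on the interval $[T,K/L]$ gives $V_\beta(K/L)\le V_\beta(T)+\sqrt{\kappa'(1)/L}$. It remains to take $L$ large.
\end{proof}

\section{Conclusion}

We determined the optimal value of $Td$ adaptive queries to a high-dimensional Gaussian random field, and showed that a cyclic coordinate method attains it. At this budget almost all of the nonlinear part of the field stays unknown. What limits the value is how well the queries track the gradient along a single path.

Two questions remain open.
\begin{enumerate}
\item What is the optimal value under constant noise, or for an inhomogeneous kernel when all queries must lie on the sphere? Theorem~\ref{thm:lb} applies to both models, but we do not expect it to be tight.
\item Is a coordinate method still optimal on a box, or for a kernel with unequal length scales? Lemma~\ref{lem:sweep} only controls a trace, so it cannot distinguish directions of different importance.
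\end{enumerate}

\appendix
\section{Missing Proofs}

\subsection{Finite Differences and Noise in Lemma~\ref{lem:alg}}\label{app:fd}

Expanding the tensor powers gives $\Phi(m+y)=\sum_{r\ge0}\Phi_r(m)y^{\otimes r}$ for linear maps $\Phi_r(m)$. Since $\binom kr\|m\|^{k-r}(1-\|m\|)^r\le1$, we have $\|\Phi_r(m)\|_\op\le\sqrt{\kappa(1)}\,(1-\|m\|)^{-r}$. So $J$ is Lipschitz in operator norm on the set $\|m\|^2\le Q(T)$. On the same set, for small $h$ and every $z\in\R^d$,
\begin{align}\label{eq:fd}
\Big\|\sum_tz_t\frac{\Phi(m+he_t)-\Phi(m)}h-J(m)z\Big\|
=\Big\|\sum_{r\ge2}h^{r-1}\Phi_r(m)\sum_tz_te_t^{\otimes r}\Big\|\le Ch\|z\|.
\end{align}

Run the exact-derivative algorithm and the actual algorithm on the same field, with the same auxiliary Gaussian vectors. Mark the variables of the actual run by tildes. Together, the two runs make $O(d)$ linear queries, and this stays true if we also reveal the noise.

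The noise contributes $O_P(\sigma\sqrt d/h)=o_P(\sqrt d)$ to $\|\tilde p_i-p_i\|$. Let $z\in E_i$ be the unit vector along the rest of this difference. Its length is $G(w)$ for a vector $w$ determined by the queries, and Eq.~\eqref{eq:fd} gives $\|w\|\le Ch+C\|\tilde m_{\tau(i)}-m_{\tau(i)}\|$. By Fact~\ref{fact:cond},
\[
\|\tilde p_i-p_i\|\le\|\tilde m_{\tau(i)}-m_{\tau(i)}\|\,O_P(\sqrt d)+o_P(\sqrt d).
\]
In the exact run, $\|y_i\|=O_P(\sqrt d)$, and $\|\zeta_i\|\ge c\sqrt d$ with probability $1-o(1)$. So the orthogonalization and the normalization are stable. Induction over the fixed number of rounds gives $\|\tilde\zeta_i-\zeta_i\|=o_P(\sqrt d)$ and $\|\tilde m_i-m_i\|=o_P(1)$.

Both outputs are unit vectors, so $\|\Phi(\tilde X)-\Phi(X)\|^2=2\kappa(1)-2\kappa(\tilde X^\top X)=o_P(1)$. Fact~\ref{fact:cond} then gives $f(\tilde X)-f(X)=o_P(\sqrt d)$.\qed

\subsection{Proof of Lemma~\ref{lem:schedule}}\label{app:schedule}

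For a schedule $Q$, put $H_Q(t)=\int_{t-1}^tu_Q(s)\dd s$. Then $H_Q(0)=0$ and $\val(Q)=\int_0^T\sqrt{Q'H_Q'}$. The following lemma builds a schedule from a feedback rule.

\begin{lemma}\label{lem:feedback}
Suppose $\kappa''(1)<\infty$, and let $F:[0,\infty)\to[0,1]$ be nondecreasing and Lipschitz. Then there is a schedule with $Q=F\circ H_Q$, and it satisfies $\val(Q)=\int_0^{H_Q(T)}\sqrt{F'}$.
\end{lemma}

\begin{proof}
Apply Picard iteration, starting from $H=0$, to the equation
\[
H(t)=\int_{(t-1)_+}^t\kappa'\big(F(H([s]_\beta))\big)\dd s .
\]
Successive iterates differ by at most $(CT)^n/n!$, so they converge uniformly. Each iterate is $\kappa'(1)$-Lipschitz. Each is also nondecreasing, because it is a moving average of a nonnegative nondecreasing function extended by zero. Let $H$ be the limit and $Q=F\circ H$. Then $H=H_Q$, and $\sqrt{Q'H'}=\sqrt{F'(H)}\,H'$ almost everywhere. A change of variables gives the value.
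\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Let $S_j=(\sum_{i\le j}c_i-\delta)_+$. The numbers $c_i-(S_i-S_{i-1})$ are nonnegative and sum to at most $\delta$. By Cauchy--Schwarz, it suffices to prove that
\[
\sum_{i=1}^K\sqrt{(S_i-S_{i-1})(q_i-q_{i-1})}\le V_\beta(K/L).
\]
Let $F$ increase linearly from $q_{i-1}$ to $q_i$ on each nonempty interval $[S_{i-1},S_i)$, and let $F=q_K$ on $[S_K,\infty)$. Then $F(S_j)\ge q_j$, and the sum above equals $\int_0^{S_K}\sqrt{F'}$.

Since $F$ may jump, we apply Lemma~\ref{lem:feedback} to $F_\eta(x)=\eta^{-1}\int_x^{x+\eta}F$, which satisfies $F_\eta\ge F$. This gives a schedule $Q$ on $[0,K/L]$. We prove by induction that $H_Q(j/L)\ge S_j$. The case $j=0$ is trivial. For $i\le j$ and $s\in[(i-1)/L,i/L)$, the induction hypothesis at $\tau(i)<j$ gives
\[
Q([s]_\beta)\ge Q(\tau(i)/L)\ge F(S_{\tau(i)})\ge q_{\tau(i)} .
\]
Hence $H_Q(j/L)\ge\frac1L\sum_{i=(j-L)_++1}^j\kappa'(q_{\tau(i)})\ge S_j$. It follows that $V_\beta(K/L)\ge\int_0^{S_K}\sqrt{F_\eta'}$. Letting $\eta\to0$ and using Fatou's lemma completes the proof.
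\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

Throughout, $\beta=0$, and we write $u=u_Q$ and $H=H_Q$.

\paragraph{Part (a).} Rescale so that $\kappa'(1)=1$. Then $\ALG=1$ and $\theta=\kappa''(1)\in(0,1)$. The function $\psi(x)=1-\kappa'(1-x)$ is increasing and concave on $[0,1]$, with $\psi(0)=0$ and $\psi'(0)=\theta$. Write $x(t)=1-Q(t)$.

Lemma~\ref{lem:feedback} gives a schedule with $Q=H$ and value $1-x(T)$. For $t\ge1$, it satisfies $x(t)\le\theta\int_{t-1}^tx$. The function $y(t)=2e^{\rho(1-t)}$ satisfies this relation with equality and exceeds $x$ on $[0,1]$. So there is no first time at which $x$ reaches $y$. This gives $V(T)\ge1-2e^{\rho(1-T)}$.

Conversely, suppose $\val(Q)\ge1-\epsilon$. Since $\int_0^TQ'\le1$ and $H(T)\le1$, expanding the square gives
\[
\int_0^T\big(\sqrt{Q'}-\sqrt{H'}\big)^2\le2\epsilon,\qquad1-H(T)\le2\epsilon,\qquad x(T)\le2\epsilon .
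\]
For $\eta\in(0,1)$, we have $Q'\ge(1-\eta)H'-(\sqrt{Q'}-\sqrt{H'})^2/\eta$. Integrating over $[t,T]$ yields
\begin{align}\label{eq:renewal}
x(t)\ge(1-\eta)\int_{t-1}^t(1-u(s))\dd s-4\epsilon/\eta .
\end{align}
Fix $\rho'>\rho$ and now put $y(t)=ce^{-\rho't}$. Since $\theta(e^{\rho'}-1)>\rho'$, we can choose $c,\eta$ so small that $(1-\eta)\int_{t-1}^t\psi(y)>y(t)$ for all $t\ge0$. Let $A=4/(\eta(1-\theta))$.

Suppose that $t\ge 0$ is the first time with $x(t)\le y(t)-A\epsilon$. For $s\in[t-1,t)$ we have $1-u(s)\ge\psi(y(s))-\theta A\epsilon$. This holds for $s\ge0$ because $\psi$ is increasing and $\theta$-Lipschitz, and for $s<0$ because $u(s)=0$. Then Eq.~\eqref{eq:renewal} gives $x(t)>y(t)-A\epsilon$, a contradiction. Therefore $(A+2)\epsilon\ge ce^{-\rho'T}$.

\paragraph{Part (b).} For a positive function $\phi$ on $[0,T+1]$, use $\sqrt{Q'H'/2}\le\frac12(\phi H'/2+Q'/\phi)$. View $Q$ as the distribution function of a measure of mass at most one, with an atom $Q(0)$ at zero. Fubini's theorem gives
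\[
\frac{V(T)}{\sqrt2}\le\frac12\sup_{s\in[0,T]}\Big(\int_s^{s+1}\phi+\frac1{\phi(s)}\Big).
\]
Fix a small $\eta>0$, and take $\phi(t)=1+\nu\cot(2\nu t+\eta)$ with $\nu=(\pi-2\eta)/(2T+2)$. This is positive for large $T$. The bracket equals $2+\phi'/2+(\phi-1)^2+O(\nu^3)=2-\nu^2+O(\nu^3)$. Letting $T\to\infty$ and then $\eta\to0$ proves the upper bound.

For the lower bound, let $p(t)=\frac2T\sin^2(\pi t/T)$ on $[0,T]$ and $p=0$ elsewhere. Take $Q(t)=\int_0^tp$ and $\bar p(t)=\int_{t-1}^tp$. Both $p$ and $\bar p$ are probability densities, so
\[
\val(Q)/\sqrt2=1-\tfrac12\int_\R(\sqrt p-\sqrt{\bar p})^2 .
\]
The difference $\sqrt p-\sqrt{\bar p}$ is $O(T^{-3/2})$ everywhere. At $t=Ts$ with $s\in(0,1)$ fixed, it equals $\frac12(\sqrt p)'+o(T^{-3/2})$. By dominated convergence, the integral is $(\pi^2+o(1))/(4T^2)$.

\paragraph{Part (c), upper bound on $V$.} The function $q\kappa''(q)-\kappa'(q)=\sum_kk(k-2)\gamma_k^2q^{k-1}$ is strictly increasing in this case, and $\kappa'''>0$ on $(0,1]$. So $q_*<1$ and $\kappa'(q_*)=q_*\kappa''(q_*)$. Moreover, $q_*>0$ exactly when $\kappa'(0)>0$. Put
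\[
\omega=\sqrt{\kappa''},\qquad\ell=\int_{q_*}^1\sqrt{\omega'},\qquad\phi(q)=1/\omega(\max\{q,q_*\}).
\]
The claim is that $T(\ALG-V(T))\to\ell^2/4$. A direct computation gives $2\ALG=\kappa'(0)\phi(0)+\int_0^1(\kappa''\phi+1/\phi)$, where the first term is zero if $\kappa'(0)=0$.

By approximation, assume $Q(0)>0$. Let $R=u-H\ge0$. Use $2\sqrt{Q'H'}\le\phi(Q)H'+Q'/\phi(Q)$, substitute $H'=u'-R'$, and integrate the term with $R'$ by parts. Since $\phi$ is nonincreasing, the boundary term $\phi(Q(0))\kappa'(Q(0))$ is at most $\kappa'(0)\phi(0)+\int_0^{Q(0)}\kappa''\phi$. We obtain
\begin{align}\label{eq:loss}
2(\ALG-\val(Q))\ge\int_{[0,1]\setminus[Q(0),Q(T)]}\frac{\dd q}{\phi(q)}+\int_0^TR\,|\phi'(Q)|\,Q'\dd t .
\end{align}

Divide $[q_*+\eta,1-\eta]$ into $M$ equal intervals $I_j$. If the range of $Q$ does not contain all of them, the first term is at least a positive constant independent of $T$. Otherwise, $Q$ crosses $I_j$ during a time interval of length $T_j$, with $\sum_jT_j\le T$. Let $\mu_j$ be the measure $Q'\dd t$ on that time interval, and let $b_j=\min_{I_j}|\phi'|\cdot\min_{I_j}\kappa''$.

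We have $R(t)\ge\int_0^t(1-t+s)_+\,\kappa''(Q(s))Q'(s)\dd s$. So the second term of Eq.~\eqref{eq:loss} is at least
\begin{align*}
\sum_j\frac{b_j}2\iint(1-|t-s|)_+\dd\mu_j(s)\dd\mu_j(t)
&=\sum_j\frac{b_j}2\int_\R\mu_j([r,r+1])^2\dd r\\
&\ge\sum_j\frac{b_j|I_j|^2}{2(T_j+1)}\ge\frac{\big(\sum_j\sqrt{b_j}\,|I_j|\big)^2}{2(T+M)},
\end{align*}
where both inequalities are Cauchy--Schwarz. On $(q_*,1)$ we have $|\phi'|\kappa''=\omega'$. Letting $T\to\infty$, then $M\to\infty$, and then $\eta\to0$ gives $\liminf T(\ALG-V(T))\ge\ell^2/4$.

\paragraph{Part (c), lower bound on $V$.} We use a schedule with two phases. The first is needed only if $q_*>0$. Apply Lemma~\ref{lem:feedback} with $F(x)=\min\{(1+\delta)x/\kappa''(q_*),\,q_*\}$ and $\delta=T^{-3/2}$. The convex function $\kappa'(q)/\kappa''(q_*)-q$ has a double zero at $q_*$, with positive second derivative there. So, until $Q$ reaches $q_*$,
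\[
Q(t+1)\ge(1+\delta)\frac{\kappa'(Q(t))}{\kappa''(q_*)}\ge Q(t)+c\delta+c\,(q_*-Q(t))^2 .
\]
Hence $Q$ reaches $q_*$ at a time $t_0=O(\delta^{-1/2})=o(T)$. The value collected by then is $\sqrt{q_*\kappa'(q_*)/(1+\delta)}=\sqrt{q_*\kappa'(q_*)}-o(1/T)$. If $q_*=0$, put $t_0=0$.

For the second phase, let $T'=T-t_0$ and $Q(t_0+T's)=q(s)$. Here $q:[0,1]\to[q_*,1]$ is a fixed smooth bijection, with $q'>0$ in the interior, such that $q(s)-q_*$ and $1-q(1-s)$ are multiples of $s^3$ near $s=0$. Then $a=\sqrt{q'}$ and $b=a\,\omega(q)$, extended by zero, are Lipschitz on $\R$. Since $H'(t)\ge\int_0^1u'(t-r)\,\mathbb I[t-r>t_0]\dd r$, Jensen's inequality shows that this phase collects at least
\begin{align*}
\int_0^1\!\!\int_0^1a(s)\,b(s-r/T')\dd s\dd r&=\int_0^1ab-\frac1{2T'}\int_0^1ab'+o(1/T)\\
&=\int_{q_*}^1\omega-\frac1{4T}\int_0^1\omega'(q)\,q'^2+o(1/T).
\end{align*}
The last step is an integration by parts.

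It remains to bring $\int_0^1\omega'(q)q'^2$ arbitrarily close to $\ell^2$. Let $q(s)=q_*+s^3/\eta^2$ on $[0,\eta]$, and define $q$ symmetrically on $[1-\eta,1]$. On these pieces $q'\le3$, so they contribute at most three times the increments of $\omega$, which tend to zero with $\eta$. In between, keep $\sqrt{\omega'(q)}\,q'$ constant, and smooth the two junctions. As $\eta\to0$, the integral tends to $\ell^2$.\qed

\subsection{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sh}]
The field $\bar f$ with kernel $t^k$ is homogeneous. So a query at $x\ne0$ can be simulated by one query at $x/\|x\|$, without increasing the noise, and $\bar f(0)=0$.

On the sphere, $\bar f=a_df+r$, where $a_df$ is the degree-$k$ harmonic component and $r$ is an independent isotropic field. Here $a_d^{-2}$ is the leading coefficient of the degree-$k$ Legendre polynomial in dimension $d$. Its three-term recurrence gives $a_d^2=\prod_{j=2}^k\frac{j+d-3}{2j+d-4}\to1$. So $r$ has variance $o(1)$, and Fact~\ref{fact:cond} gives $r(X)=o_P(\sqrt d)$ for any algorithm with $O(d)$ queries.

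Queries to $f$ are linear queries to $\bar f$, which transfers the lower bound. An algorithm with access to $f$ can simulate $\bar f$ by sampling $r$ at its query points, which transfers the algorithmic guarantee. The formulas follow from Eq.~\eqref{eq:first} and Theorem~\ref{thm:rates}(c), with $q_*=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eig}]
After scaling, $x^\top Ax$ has kernel $t^2$ and $\lambda_{\max}(A)=(\sqrt2+o_P(1))\sqrt d$. The first claim follows from Theorems~\ref{thm:main}, \ref{thm:rates}(b) and~\ref{thm:lb}.

For $\beta=1$ and an integer $T$, the bracket in Eq.~\eqref{eq:V} is constant on each interval $[j-1,j)$. So it is optimal to take $Q$ linear on these intervals. With $a_0^2=Q(0)$ and $a_j^2=Q(j)-Q(j-1)$, we get
\[
V_1(T)=\sqrt2\max_{\|a\|\le1}\sum_{j=1}^Ta_{j-1}a_j=\sqrt2\cos\frac\pi{T+2},
\]
which is the classical Lanczos value. It reaches $\sqrt2(1-\epsilon)$ at $T=(1+o(1))\pi/\sqrt{2\epsilon}$.
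\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rbf}]
We have $f(x)=e^{(R^2-\|x\|^2)/2}\bar f(x/R)$, where $\bar f$ has kernel $\kappa$. So Alg.~\ref{alg:main} can be run on $\bar f$, and the two fields agree at its output, which lies on the boundary.

For the lower bound, fix a grid of radii in $(0,R]$ with mesh $\eta$. By Fact~\ref{fact:cond}, moving the output radially to the nearest grid sphere changes its value by at most $C\eta\sqrt d$ with probability $1-o(1)$. On the sphere of radius $r$, the field has kernel $e^{r^2(t-1)}$. After the substitution $U=r^2(Q-1)$, the functional in Eq.~\eqref{eq:V} depends on $r$ only through the range $[-r^2,0]$ of $U$. So its supremum is largest at $r=R$. Apply Theorem~\ref{thm:lb} to each grid sphere, take a union bound, and let $\eta\to0$. The expansion is Theorem~\ref{thm:rates}(c) with $q_*=R^{-2}$.
\end{proof}

\end{document}
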